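# The Cost of Avoiding the Loss Jump in Solving Linear PDEs with Infinitely Wide ReLU^k Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When a neural network pre-trained on data is switched to the model loss of a partial differential equation (PDE), its error jumps. Wang, Zhang, Zhang and Xu discovered this effect and suggested adaptive training and regularization as remedies. We determine how much such remedies can achieve for gradient flow on integral losses in the kernel regime. We assume that the tangent kernel generates a Sobolev space $H^m$ with $m\ge3$, as it does for two-layer $\mathrm{ReLU}^k$ networks with $k\ge3$. A strategy may adapt the learning rate and the scalar loss weights, reweight the data in space or frequency, and anchor the network to its pre-trained state. Let $T$ be the pre-training time, and let $R\in[1,T]$ bound the total weight spent on data afterwards. For every second-order linear PDE with Dirichlet data on a smooth non-characteristic piece of boundary, we construct a target on which every such strategy multiplies the error by at least $c(T/R)^{3/(4m)}$. A bounded jump therefore costs a constant fraction of the whole pre-training. For the Poisson equation on a smooth domain of any dimension, an explicit schedule matches this worst-case bound, up to a logarithm when $m=3$. On an interval with $m\ge4$, we find the smallest possible jump for each individual pre-trained network, and show that adaptivity gains only a constant factor.

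## 1 Introduction

A neural network can learn the solution of a PDE from observed values, through a data loss, or from the equation and its boundary conditions, through a model loss [1]. It is natural to use the first as pre-training for the second. Wang, Zhang, Zhang and Xu [2] found that the error rises sharply at the switch, even with a small learning rate. They studied this *loss jump* through the frequency dynamics [3] of infinitely wide two-layer networks. They closed by proposing adaptive training, frequency-dependent weights and regularization as ways to reduce it.

Many candidate remedies exist. Loss weights can be adapted to gradient sizes [4] or to the tangent kernel [5], and conflicting gradients can be recombined [6]. Continual learning has a similar transient, the stability gap [7]. Experiments show that it survives full replay of the old data [8] and shrinks when the two losses are interpolated gradually [9]. These works do not say how slow a safe transition must be.

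Existing theory does not answer this either. The forgetting bounds of [10] concern the iterates after each task has been fitted. The analysis of PDE losses in [11] assumes that the kernel and the differential operator share an eigenbasis, and then every mode decays and no jump occurs. We know of no earlier lower bound on the jump that holds for all schedules of loss weights.

In this work we treat the switch as a control problem in the kernel regime, for kernels of Sobolev type. Theorem 1 bounds the jump from below in terms of the data training spent after the switch, even for strategies that know the exact solution. Theorem 2 gives a matching schedule for the Poisson equation, with a logarithmic gap at the endpoint $m=3$. Theorem 3 solves the one-dimensional problem with $m\ge4$, up to constants, for every pre-trained network separately.

The obstruction is a thin layer of error at the boundary. Boundary errors of this kind are classical for smoothing splines [12]. Our upper bound borrows the boundary weight of Bramble and Schatz [13], the associated duality argument [14], and time-weighted energy estimates for parabolic problems [15].

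## 2 Training with Different Loss Functions

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. For evolution equations, one coordinate is physical time. The letter $t$ always denotes training time. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for $L^2(\Omega)$, add a subscript $\partial$ for $L^2(\partial\Omega)$, and write $\|\cdot\|_k$ for the $H^k(\Omega)$ norm. For a symmetric form $Q$ we put $Q(v)=Q(v,v)$.

Let $u$ be the exact solution and $v=u_\theta-u$ the error. In the kernel regime [16], gradient flow in the parameters is gradient flow in the reproducing kernel Hilbert space $\mathcal H$ of the tangent kernel. We assume throughout that

$$\mathcal H=H^m(\Omega)\ \text{ with equivalent norms, for some real } m\ge3. \tag{1}$$

Two-layer $\mathrm{ReLU}^k$ networks with Gaussian initialization satisfy (1) for $k\ge3$. Indeed, Liu, Mao and Xu [17] prove that the kernel

$$K_k(x,x')=\int_{S^d}\mathrm{ReLU}^k(w\cdot x+b)\,\mathrm{ReLU}^k(w\cdot x'+b)\,dS(w,b)$$

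generates $H^{k+(d+1)/2}(\Omega)$ with an equivalent norm. Training only the outer layer therefore gives $m=k+(d+1)/2$. Training both layers gives a positive combination of $K_k$ and $(1+x\cdot x')K_{k-1}$. Sums of kernels generate sums of spaces, and multiplication by $x_i$ preserves Sobolev spaces, so in this case $m=k+(d-1)/2$. For the cubic activation of [2] on an interval, the two values are $m=4$ and $m=3$.

The constants $c,C>0$ below depend only on the domain, the kernel and the form of the PDE.

### 2.1 Data loss

The data loss is $\frac12\|v\|^2$. Define $\mathcal D$ by $\langle\mathcal Dv,\phi\rangle_{\mathcal H}=(v,\phi)$. Pre-training for a time $T\ge1$ turns the initial error $v_{\rm in}$ into

$$v_0=S_Tv_{\rm in},\qquad S_T=e^{-T\mathcal D}.$$

If the network starts with zero output, then $v_{\rm in}=-u$, so choosing $v_{\rm in}$ means choosing the target. When $\|v_{\rm in}\|_{\mathcal H}\le1$, the spectral theorem gives

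$$\|v_0\|_{\mathcal H}\le1,\qquad \|v_0\|\le T^{-1/2}. \tag{2}$$

### 2.2 Model loss

Let $\mathcal L=\sum a_{ij}\partial_i\partial_j+\sum a_i\partial_i+a_0$ have coefficients smooth on $\bar\Omega$. We assume that $\partial\Omega$ contains a nonempty, relatively open, smooth piece $\Gamma$ that is non-characteristic. This means that $p=\sum a_{ij}n_in_j\ne0$ on $\Gamma$, where $n$ is the outer normal. The model loss is

$$\frac{\lambda_f}2\|\mathcal Lv\|^2+\frac{\lambda_g}2\mathcal B(v),\qquad 
\mathcal B(v)=\int_{\partial\Omega}\gamma_0v^2+\int_{\partial\Omega\setminus\Gamma}(\gamma_1\cdot\nabla v)^2,$$

where the function $\gamma_0\ge0$ and the vector field $\gamma_1$ are bounded. The form $\mathcal B$ collects the boundary and initial conditions.

### 2.3 Switching strategies

A *run* from $v_0$ is a locally absolutely continuous curve $v:[0,\infty)\to\mathcal H$ with $v(0)=v_0$ such that, for almost every $t$ and all $\phi\in\mathcal H$,

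$$\langle\dot v,\phi\rangle_{\mathcal H}=-(F,\phi)-\lambda_f(\mathcal Lv,\mathcal L\phi)-\lambda_g\mathcal B(v,\phi)-\lambda_w\langle v-v_0,\phi\rangle_{\mathcal H}. \tag{3}$$

The measurable force $F(t)\in L^2(\Omega)$ must satisfy

$$\|F(t)\|\le\lambda_s(t)\max_{t'\le t}\|v(t')\|.$$

The weights $\lambda_s,\lambda_f,\lambda_g,\lambda_w\ge0$ are arbitrary locally integrable functions of $t$. They may depend on the trajectory and on the exact solution. This definition covers the following methods.

- The choice $F=\lambda_sv$ gives every nonnegative combination of the data, residual and boundary gradients. It includes learning-rate warm-up, gradual interpolation and adaptive scalar weights.
- The choice $F=\lambda_sA(t)v$, with $\|A(t)\|_{L^2\to L^2}\le1$, reweights the data loss in space or frequency.
- The choice $F=\frac12\lambda_s\,(v(t)-v(t'))$, with $t'\le t$, pulls the output towards an earlier checkpoint.
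- The last term of (3) comes from the penalty $\frac12\lambda_w|\theta-\theta_{\rm pre}|^2$ on the parameters.

The *data budget* of a run is $\int_0^\infty\lambda_s\,dt$. It does not change when time is reparametrized, and pre-training itself has budget $T$.

A run must eventually train on the equation. We call it *complete* if

$$W(t)=\int_0^t\lambda_f(t')\exp\Big(-\int_{t'}^t\lambda_w\Big)dt'$$

is unbounded. Without the parameter penalty, this says that $\int_0^\infty\lambda_f\,dt=\infty$. The smallest achievable peak error is

$$P_R(v_0)=\inf\Big\{\sup_{t\ge0}\|v(t)\|:\ v\text{ is a complete run from }v_0\text{ with budget at most }R\Big\}.$$

## 3 Unavoidable Increase in Error When Switching Loss

**Theorem 1 (Lower bound for all strategies).** *In the setting of Section 2, for every $T\ge1$ there is $v_{\rm in}$ with $\|v_{\rm in}\|_{\mathcal H}\le1$ such that $cT^{-1/2}\le\|v_0\|\le T^{-1/2}$ and*

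$$P_R(v_0)\ \ge\ c\,\Big(\frac TR\Big)^{3/(4m)}T^{-1/2}\qquad\text{for all }1\le R\le T.$$

On this target, a complete run with budget $R\ge1$ can keep the error below $J\|v_0\|$ only if

$$R\ \ge\ c\,T\,J^{-4m/3}.$$

The proof, in Appendix A, compares two lengths:

$$h=T^{-1/(2m)},\qquad \delta=R^{-1/(2m)}. \tag{4}$$

Pre-training can leave an error of norm $h^m$ whose normal derivative at the boundary has size $h^{m-3/2}$. The residual loss reacts to this slope long before the network can resolve the length $h$. It therefore cancels the slope with a correction that is too wide. A data budget $R$ cannot confine the correction to a width much below $\delta$, so the correction has norm at least of order $h^{m-3/2}\delta^{3/2}$.

### 3.1 Poisson equation

Every smooth piece of the boundary is non-characteristic for $\mathcal L=\Delta$. For the cubic activation on an interval, with both layers trained, the bound reads $RJ^4\ge cT$.

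### 3.2 Heat, diffusion and wave equations

On a space-time rectangle, take $\Gamma$ to be an open lateral side. It is non-characteristic for the heat and wave operators, and an initial velocity condition fits into $\gamma_1$. Theorem 1 thus applies to all the linear operators tested in [2].

For stable problems, a budget only slightly larger than $T$ suffices. Put $E(v)=\|\mathcal Lv\|^2+\mathcal B(v)$, and assume that $\|v\|^2\le CE(v)$ on $\mathcal H$ and that (2) holds. Take $F=\lambda_sv$, $\lambda_f=\lambda_g=1$ and $\lambda_w=0$. Let $\lambda_s=T/(1+t)$ for $t\le T$ and $\lambda_s=0$ afterwards. For $t\le T$,

$$\frac d{dt}\Big[T\|v\|^2+(1+t)E(v)+\tfrac12\|v\|_{\mathcal H}^2\Big]=-2(1+t)\|\dot v\|_{\mathcal H}^2-\lambda_s\|v\|^2\le0 .$$

The bracket starts below a constant. Hence $\|v\|^2\le C/T$ up to time $T$, and $E(v(T))\le C/T$. From then on $E$ decreases. So the budget $T\log(1+T)$ keeps the error below $CT^{-1/2}$ forever.

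## 4 An Optimal Schedule for the Poisson Equation

Let $\partial\Omega$ be smooth, $\mathcal L=\Delta$ and $\mathcal B(v)=\|v\|_\partial^2$. Given $R\ge1$, put $\tau_0=R^{1-2/m}$. Take $F=\lambda_sv$, $\lambda_w=0$ and

$$\lambda_f=1,\qquad \lambda_s=(\nu-1)R^{2/m}\Big(1+\frac t{\tau_0}\Big)^{-\nu},\qquad \lambda_g=(\tau_0+t)^{3/(2m-4)}. \tag{5}$$

Here $\nu=\min\{m-2,2\}$ if $m>3$, and $\nu=1+1/\log(eT/R)$ if $m=3$. This schedule is complete, has budget exactly $R$, and does not depend on the target.

**Theorem 2 (Matching upper bound).** *Assume (1) and the setting of this section. Let $1\le R\le T$ and $\|v_{\rm in}\|_{\mathcal H}\le1$. Under the schedule (5),*

$$\sup_{t\ge0}\|v(t)\|\le C\Lambda\Big(\frac TR\Big)^{3/(4m)}T^{-1/2},\qquad \|\Delta v(t)\|^2+\|v(t)\|_\partial^2\le\frac Ct,$$

*where $\Lambda=1$ if $m>3$ and $\Lambda=\sqrt{\log(eT/R)}$ if $m=3$.*

The proof is in Appendix B. For $m>3$, Theorems 1 and 2 determine the whole trade-off:

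$$\sup_{\|v_{\rm in}\|_{\mathcal H}\le1}P_R(S_Tv_{\rm in})\ \asymp\ \Big(\frac TR\Big)^{3/(4m)}T^{-1/2},\qquad 1\le R\le T.$$

For every $m\ge3$, a budget of order $T$ is necessary and sufficient to keep the worst-case error at its pre-trained order $T^{-1/2}$.

## 5 Smallest Jump for a Given Pre-trained Network

In one dimension the worst case can be replaced by a formula for each network, however it was pre-trained.

**Theorem 3 (Optimality for every network).** *Let $\Omega$ be an interval, $\mathcal Lv=v''$ and $\mathcal B(v)=\|v\|_\partial^2$. Assume (1) with $m\ge4$. For all $v_0\in\mathcal H$ and $R\ge1$,*

$$P_R(v_0)\ \asymp\ \|v_0\|+R^{-1/(4m)}\|v_0\|_\partial+R^{-3/(4m)}\|v_0'\|_\partial ,$$

*with constants independent of $v_0$ and $R$. The schedule (5) attains the upper bound.*

The best possible peak can thus be read off before the switch from five numbers: the data loss, and the value and slope of the error at the two endpoints. No complete run with the same budget beats (5) by more than a constant factor.

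The target in Theorem 1 depends on $T$. Theorem 3 shows that the same cost arises for generic fixed targets.

**Corollary 4 (Generic targets).** *In the setting of Theorem 3, there is a residual set of $v_{\rm in}\in\mathcal H$ for each of which there are arbitrarily large $T$ with*

$$P_R(v_0)\ge c\,(T/R)^{3/(4m)}\|v_0\|\qquad\text{for all }R\ge1.$$

Both statements are proved in Appendix C.

## 6 Discussion

Within the strategies (3), the size of the jump is governed by how much data training is repeated after the switch. On the targets of Theorem 1, any transition with budget $o(T)$ leaves an unbounded jump, however the weights are adapted. This limits the remedies proposed in [2], and for the Poisson equation the schedule (5) shows what they can achieve.

The results concern the peak error along the trajectory and say nothing against the final accuracy. They assume a fixed kernel, continuous time and integral losses. The budget does not charge for the boundary weight, which grows in (5). Assumption (1) excludes $\tanh$ networks. The class (3) excludes momentum, preconditioned methods such as Adam and Gauss–Newton, and weights on the *residual* that vary in space or frequency. In our setting, a cheaper remedy must therefore leave this class. We do not know whether the logarithm at $m=3$ is needed.

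## Appendix A. Proof of Theorem 1

We use $h$ and $\delta$ from (4). For $0<s\le1$ put

$$[\phi]_s=\|\phi\|+s^m\|\phi\|_{\mathcal H}.$$

We need the standard interpolation inequalities, for $0\le j\le k$,

$$\|\phi\|_j\le C\|\phi\|^{1-j/k}\|\phi\|_k^{j/k},\qquad s^j\|\phi\|_j\le C(\|\phi\|+s^k\|\phi\|_k), \tag{6}$$

and the standard trace inequalities

$$\|\phi\|_\partial^2\le C\|\phi\|\|\phi\|_1,\qquad \int_{\operatorname{dist}(x,\partial\Omega)<s}\phi^2\le Cs\|\phi\|\|\phi\|_1. \tag{7}$$

If $v_0$ satisfies (2), they give

$$\|v_0\|_1\le Ch^{m-1},\qquad \|v_0\|_\partial\le Ch^{m-1/2},\qquad \|\nabla v_0\|_\partial\le C\|v_0\|^{1-3/(2m)}\le Ch^{m-3/2}. \tag{8}$$

For $q\in H^1$, one integration by parts then yields

$$(\mathcal Lv_0,q)=\int_{\partial\Omega}\sum a_{ij}n_i\,\partial_jv_0\;q+O(h^{m-1}\|q\|_1). \tag{9}$$

In particular,

$$|(\mathcal Lv_0,q)|\le Ch^{m-3/2}\ell^{-1/2}(\|q\|+\ell\|q\|_1)\qquad\text{for }h/2\le\ell\le1. \tag{10}$$

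**Lemma 1 (Pre-training can leave any boundary values).** *For $g\in\mathcal H$ and $T\ge1$ there is $w\in\mathcal H$ with $[w]_h\le C[g]_h$ such that $S_Tw=g$ near $\partial\Omega$.*

*Proof.* We have $\|\phi\|=\|\mathcal D^{1/2}\phi\|_{\mathcal H}$ and $0\le1-e^{-x}\le\min\{1,\sqrt x\}$ for $x\ge0$. The spectral theorem therefore gives

$$[(I-S_T)\phi]_h\le2\|\phi\|.$$

Take a smooth cutoff $0\le\chi\le1$ that equals $1$ within distance $\epsilon h$ of $\partial\Omega$, vanishes beyond distance $3\epsilon h$, and satisfies $|\nabla^j\chi|\le C_j(\epsilon h)^{-j}$. By (6) and (7), $\|\chi y\|^2\le C\epsilon[y]_h^2$. Fix $\epsilon$ so that $\|\chi y\|\le\frac14[y]_h$.

The map $y\mapsto g+(I-S_T)(\chi y)$ is then a contraction for $[\cdot]_h$, and its fixed point satisfies $[y]_h\le2[g]_h$. Put $w=\chi y$. The fixed point equation gives $S_Tw=g-(1-\chi)y$, which equals $g$ near $\partial\Omega$.

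Finally, extend $y$ to $\mathbb R^d$ by Stein's operator and rescale lengths by $h$. The rescaled cutoff has derivatives bounded independently of $h$, so it is a uniformly bounded multiplier on $H^m$. Hence $[w]_h\le C[y]_h$. ∎

The next lemma is the step that handles all strategies at once.

**Lemma 2 (A persistent force produces a jump).** *Given $A\ge1$ and $0\le\sigma<m-2$, there are $\varepsilon\in(0,1]$ and $c_*>0$ with the following property. Let $R\ge1$, $\ell=\varepsilon\delta$, $N>0$ and $v_0\in\mathcal H$. Suppose that*

*(a) $|(\mathcal Lv_0,\mathcal L\phi)|\le AN\delta^{-2}\varepsilon^{-\sigma}\big(\|\mathcal L\phi\|+\ell^{m-2}\|\phi\|_{\mathcal H}\big)$ for all $\phi\in\mathcal H$;*

*(b) $\mathcal B(v_0-y)=0$ for some $y$ with $[y]_\delta\le AN$;*

*(c) $|(\mathcal Lv_0,\mathcal L\psi)|\ge N\delta^{-4}$ for some $\psi$ with $\mathcal B(\psi)=0$ and $[\psi]_\delta\le A$.*

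*Then $P_R(v_0)\ge c_*N$.*

*Proof.* Here $C$ may depend on $A$ but not on $\varepsilon$. Take a complete run with budget at most $R$ and peak $P=\sup_t\|v(t)\|$. We may assume $P\le N$. Let $t_1$ be the first time at which $W(t_1)=\ell^{4-2m}$.

*Step 1: the correction stays smooth.* Put $\bar v=v_0-y$ and $z=v-\bar v$. Then $z(0)=y$ and $\|z\|\le CN$. Since $\mathcal B$ is nonnegative, (b) gives $\mathcal B(v,z)=\mathcal B(z)\ge0$. By (6), $\|\mathcal Ly\|\le CN\delta^{-2}$. So (a) also holds for $\bar v$, with the coefficient

$$M=CN\delta^{-2}\varepsilon^{-\sigma}.$$

Take $\phi=z$ in (3). Using $2\langle z-y,z\rangle_{\mathcal H}\ge\|z\|_{\mathcal H}^2-\|y\|_{\mathcal H}^2$, we obtain

$$\frac d{dt}\|z\|_{\mathcal H}^2\le C\lambda_sN^2+\lambda_f\big(M^2+2M\ell^{m-2}\|z\|_{\mathcal H}\big)-\lambda_w\big(\|z\|_{\mathcal H}^2-\|y\|_{\mathcal H}^2\big).$$

Let $Z=\max_{t\le t_1}\|z\|_{\mathcal H}$. Integrate with the factor $\exp\int\lambda_w$ and use $W\le\ell^{4-2m}$ on $[0,t_1]$. This gives

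$$Z^2\le\|y\|_{\mathcal H}^2+CRN^2+(\ell^{2-m}M)^2+2\ell^{2-m}MZ.$$

Since $R=\delta^{-2m}$, it follows that

$$Y:=\delta^m\max_{t\le t_1}\|v-v_0\|_{\mathcal H}\le CN\varepsilon^{-(m-2+\sigma)}. \tag{11}$$

*Step 2: the force must be balanced.* Take $\phi=\psi$ in (3). The boundary term vanishes. Integrate with the same factor and split $\mathcal Lv=\mathcal Lv_0+\mathcal L(v-v_0)$:

$$W(t_1)|(\mathcal Lv_0,\mathcal L\psi)|\le\|v(t_1)-v_0\|_{\mathcal H}\|\psi\|_{\mathcal H}+RP\|\psi\|+W(t_1)\|\mathcal L\psi\|\max_{t\le t_1}\|\mathcal L(v-v_0)\|.$$

By (6), $\|\mathcal L\psi\|\le C\delta^{-2}$ and $\|\mathcal L(v-v_0)\|\le C\delta^{-2}P^{1-2/m}Y^{2/m}$. Divide by $W(t_1)\delta^{-4}=\varepsilon^{4-2m}\delta^{-2m}$ and use (c):

$$N\le C\varepsilon^{2m-4}(Y+P)+CP^{1-2/m}Y^{2/m}.$$

By (11), the first term is at most $C\varepsilon^{m-2-\sigma}N$. Fix $\varepsilon$ so that it is at most $N/2$. Using (11) again gives $N\le C_\varepsilon P^{1-2/m}N^{2/m}$, and hence $P\ge c_*N$. ∎

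**Proof of Theorem 1.** Choose a small ball $U$ centred on $\Gamma$, with $U\cap\partial\Omega\subset\Gamma$, in which the signed distance $\rho$ to $\partial\Omega$ is smooth. We take $\rho>0$ inside $\Omega$. Let $\chi_0\in C_c^\infty(U)$ be nonzero at the centre, and let $\eta\in C_c^\infty(\mathbb R)$ equal $1$ near $0$. Define the layers

$$g_{j,s}=s^{-1/2}\chi_0\,(\rho/s)^j\,\eta(\rho/s),\qquad j=1,2.$$

Their supports have measure $O(s)$, so $[g_{j,s}]_s\le C$. They vanish on $\partial\Omega$ and near $\partial\Omega\setminus\Gamma$, so $\mathcal B(g_{j,s})=0$. On $\Gamma$,

$$\nabla g_{1,s}=-s^{-3/2}\chi_0n,\qquad \mathcal Lg_{2,s}=2s^{-5/2}\chi_0p.$$

Apply Lemma 1 to $g_{1,h}$ and put $v_{\rm in}=\kappa h^mw$. The constant $\kappa>0$ is chosen, independently of $T$, so that $\|v_{\rm in}\|_{\mathcal H}\le1$. Then (2) holds, and $v_0=\kappa h^mg_{1,h}$ near $\partial\Omega$. Hence

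$$\mathcal B(v_0)=0,\qquad \|\nabla v_0\|_\partial\ge ch^{m-3/2}. \tag{12}$$

Together with (8), this gives $\|v_0\|\ge ch^m=cT^{-1/2}$.

Put

$$N=h^{m-3/2}\delta^{3/2}=(T/R)^{3/(4m)}T^{-1/2}.$$

We check Lemma 2 with $\sigma=1/2$. Condition (b) holds with $y=0$. Condition (a) follows from (10) and (6) with $q=\mathcal L\phi$ whenever $\varepsilon\delta\ge h$, and its constant $A$ does not depend on $\varepsilon$. For (c), formula (9) gives

$$|(\mathcal Lv_0,\mathcal Lg_{2,\delta})|\ge2\kappa h^{m-3/2}\delta^{-5/2}\int_\Gamma\chi_0^2p^2-Ch^{m-1}\delta^{-3}\ge N\delta^{-4}\big(c-C\sqrt{h/\delta}\big).$$

So there is a constant $C_0$ such that (a)–(c) hold for $\delta\ge C_0h$, with $\psi$ a fixed multiple of $g_{2,\delta}$. Lemma 2 then gives $P_R(v_0)\ge cN$. If $\delta<C_0h$, we have directly $P_R(v_0)\ge\|v_0\|\ge ch^m\ge c'N$. ∎

## Appendix B. Proof of Theorem 2

Put $\ell(t)=(\tau_0+t)^{-1/(2m-4)}$. Then $\ell(0)=\delta$, $\lambda_g=\ell(t)^{-3}$ and $\lambda_s\le\delta^{-4}$. Define

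$$Q^0_t(\phi)=\lambda_s\|\phi\|^2+\lambda_g\|\phi\|_\partial^2,\qquad Q_t(\phi)=Q_t^0(\phi)+\|\Delta\phi\|^2.$$

The run solves $\langle\dot v,\phi\rangle_{\mathcal H}=-Q_t(v,\phi)$. This is a linear equation with smoothly varying bounded operators, so it has a smooth global solution. Since $t|\dot\lambda_s|\le2\lambda_s$ and $t|\dot\lambda_g|\le2\lambda_g$,

$$t\,|\dot Q_t(\phi,\phi')|\le2\,Q^0_t(\phi)^{1/2}Q^0_t(\phi')^{1/2}. \tag{13}$$

The constants in Lemmas 3 and 4 do not depend on $\nu\in(1,2]$.

Fix $t_1>0$ and write $\ell=\ell(t_1)$. We call a pair $(\bar v,M)\in\mathcal H\times[0,\infty)$ a *reference at $t_1$* if, for some $k\in\{1,2\}$ with $k\le m-2$ and all $q\in H^k$,

$$\|v_0-\bar v\|_{\mathcal H}\le M\sqrt{t_1},\qquad \ell^{-2}\|\bar v\|+\ell^{-3/2}\|\bar v\|_\partial\le M,\qquad |(\Delta\bar v,q)|\le M(\|q\|+\ell^k\|q\|_k).$$

For $t\le t_1$, a reference satisfies $Q_t^0(\bar v)\le M^2$ and

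$$|Q_t(\bar v,\phi)|\le CM\big(Q_t(\phi)^{1/2}+\ell^k\|\Delta\phi\|_k\big) \tag{14}$$

whenever $\phi\in H^1$ and $\Delta\phi\in H^k$. By (6) and $\ell^{m-2}\le t_1^{-1/2}$, this implies

$$|Q_t(\bar v,\phi)|\le CM\big(Q_t(\phi)^{1/2}+t_1^{-1/2}\|\phi\|_{\mathcal H}\big)\qquad\text{for }\phi\in\mathcal H. \tag{15}$$

**Lemma 3 (Energy and velocity).** *For a reference at $t_1$,*

$$Q_{t_1}(v(t_1)-\bar v)\le CM^2,\qquad \|\dot v(t_1)\|_{\mathcal H}\le CMt_1^{-1/2}.$$

*Proof.* Put $z=v-\bar v$ and drop the subscript $t$. Testing with $z$ and using (15) gives

$$\frac d{dt}\|z\|_{\mathcal H}^2+Q(z)\le CM^2+t_1^{-1}\|z\|_{\mathcal H}^2.$$

By Gronwall's inequality,

$$\max_{t\le t_1}\|z\|_{\mathcal H}^2+\int_0^{t_1}Q(z)\,dt\le Ct_1M^2. \tag{16}$$

Let $G=\frac12Q(z)+Q(\bar v,z)$. By (15) and (16),

$$\tfrac14Q(z)-CM^2\le G\le Q(z)+CM^2.$$

Also $\dot G=-\|\dot v\|_{\mathcal H}^2+\frac12\dot Q(z)+\dot Q(\bar v,z)$. So (13) gives

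$$\frac d{dt}(tG)+t\|\dot v\|_{\mathcal H}^2\le C\big(Q(z)+M^2\big).$$

Integrating and using (16), we find

$$Q(z)\le CM^2\ \text{ on }[t_1/2,t_1],\qquad \int_{t_1/2}^{t_1}\|\dot v\|_{\mathcal H}^2\,dt\le CM^2.$$

In particular, $\|\dot v\|_{\mathcal H}^2\le CM^2/t_1$ at some point of $[t_1/2,t_1]$. On this interval, differentiating the equation and using (13) gives

$$\frac12\frac d{dt}\|\dot v\|_{\mathcal H}^2=-Q(\dot v)-\dot Q(v,\dot v)\le\frac{Q^0(v)}{t^2}\le\frac{CM^2}{t_1^2}.$$

Integrating from that point to $t_1$ finishes the proof. ∎

**Lemma 4 (Error in $L^2$).** *Let $\beta=(4-m)_+\big(1+\nu(m-2)/2\big)$. For a reference at $t_1$,*

$$\|v(t_1)\|\le C(\nu-1)^{-1/2}(\delta/\ell)^\beta\,\ell^2M.$$

*Proof.* All quantities are evaluated at $t_1$, and $z=v-\bar v$.

If $t_1\le\tau_0$, then $\ell\ge\delta/2$ and $\lambda_s\ge(\nu-1)\delta^{-4}/4$. The claim follows from $\|v\|\le\|\bar v\|+(Q(z)/\lambda_s)^{1/2}$ and Lemma 3. From now on let $t_1\ge\tau_0$, so that $t_1^{-1/2}\le\sqrt2\,\ell^{m-2}$.

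*Step 1: a dual function.* For $g\in L^2$, solve

$$\Delta\zeta=g,\qquad \Delta\psi_1=\zeta,\qquad \Delta\psi_2=0\quad\text{in }\Omega,$$

with $\zeta=\psi_1=0$ and $\psi_2=\partial_n\zeta$ on $\partial\Omega$. Elliptic regularity gives $\|\psi_1\|_4+\|\psi_2\|_1\le C\|g\|$. Put $\mathcal Gg=\psi_1+\ell^3\psi_2$. By Green's formula, for $\phi\in H^2$,

$$(g,\phi)=(\Delta\mathcal Gg,\Delta\phi)+\ell^{-3}(\mathcal Gg,\phi)_\partial,\qquad (g,\mathcal Gg)=\|\zeta\|^2+\ell^3\|\partial_n\zeta\|_\partial^2\ge0.$$

By the Lax–Milgram lemma, $g+\lambda_s\mathcal Gg=v$ has a solution with $\|g\|\le\|v\|$. The function $\psi=\mathcal Gg$ then satisfies

$$Q(v,\psi)=\|v\|^2,\qquad \|\psi\|\le2\|v\|/\lambda_s.$$

*Step 2: smoothing.* Let $\Pi$ be Stein's extension, followed by Fourier truncation to $|\xi|\le1/\ell$ and restriction to $\Omega$. Then $\|\Pi\phi\|_j\le C\ell^{i-j}\|\phi\|_i$ for $j\ge i$, and $\|\phi-\Pi\phi\|_j\le C\ell^{i-j}\|\phi\|_i$ for $j\le i$.

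Put $r=\psi-\Pi\psi$. Since $\Delta r=\Delta(\psi_1-\Pi\psi_1)-\ell^3\Delta\Pi\psi_2$, we have

$$\|r\|+\ell\|r\|_1\le C\ell^4\|v\|,\qquad \|\Delta r\|_j\le C\ell^{2-j}\|v\|\quad(j=0,1,2).$$

By (7) and $\lambda_s\le\ell^{-4}$, these imply $Q(r)^{1/2}\le C\ell^2\|v\|$.

We also have $\|\Pi\psi\|\le C\|v\|/\lambda_s$, and $\|\Pi\psi\|_j\le C\ell^{4-j}\|v\|$ for $j\ge4$. Interpolating between $L^2$ and $H^4$ when $m<4$, we obtain

$$\|\Pi\psi\|_{\mathcal H}\le C\ell^{4-m}\Theta\|v\|,\qquad \Theta=(\lambda_s\ell^4)^{-(4-m)_+/4}\ge1.$$

*Step 3: conclusion.* By the equation of the run, Lemma 3 and (14),

$$\|v\|^2=-\langle\dot v,\Pi\psi\rangle_{\mathcal H}+Q(z,r)+Q(\bar v,r)\le C\Theta\,\ell^2M\|v\|.$$

Finally, $\lambda_s\ell^4=(\nu-1)(\ell/\delta)^{4+\nu(2m-4)}$, so $\Theta\le(\nu-1)^{-1/2}(\delta/\ell)^\beta$. ∎

**Proof of Theorem 2.** By (2), the pair $(0,t_1^{-1/2})$ is a reference at every $t_1>0$. Lemma 3 gives $Q_{t_1}(v(t_1))\le C/t_1$. Since $\lambda_g\ge1$, this proves the second claim.

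For the first claim, put $N=h^{m-3/2}\delta^{3/2}$. We choose the reference according to the size of $\ell$.

- If $\ell\ge h/2$, then (2), (8) and (10) show that $(v_0,Ch^{m-3/2}\ell^{-1/2})$ is a reference with $k=1$.
- If $\ell<h/2$, then $t_1\ge\tau_0$. We use $(0,t_1^{-1/2})$, where $t_1^{-1/2}\le\sqrt2\,\ell^{m-2}$.

In both cases Lemma 4 gives

$$\|v(t_1)\|\le CN(\nu-1)^{-1/2}(\delta/\ell)^{\beta-3/2}\min\{1,\ell/h\}^{m-3/2}.$$

If $m\ge4$, then $\beta=0$. If $3<m<4$, then $(4-m)(m-2)\le1$ and $\nu=m-2$, so

$$\beta\le4-m+\nu/2=3-m/2\le3/2.$$

Thus $\|v(t_1)\|\le CN$ for all $m>3$.

If $m=3$, then $\beta-3/2=(\nu-1)/2\le1/2$. The product of the last two factors is therefore at most

$$(\delta/h)^{(\nu-1)/2}=(T/R)^{(\nu-1)/12}\le e.$$

Since $(\nu-1)^{-1/2}=\Lambda$, the proof is complete. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 4

**Proof of Theorem 3.** Let $\Omega=(0,X)$ and put

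$$N=\delta^{1/2}\|v_0\|_\partial+\delta^{3/2}\|v_0'\|_\partial.$$

We must show that $P_R(v_0)\asymp\|v_0\|+N$. For $q\in H^2$,

$$(v_0'',q)=(v_0,q'')+\big(v_0'q-v_0q'\big)\big|_0^X. \tag{17}$$

By (6) and (7), for $0<\ell\le\delta$ this gives

$$|(v_0'',q)|\le C\ell^{-2}\big(\|v_0\|+(\ell/\delta)^{1/2}N\big)\big(\|q\|+\ell^2\|q\|_2\big). \tag{18}$$

*Upper bound.* By (18), the pair $\big(v_0,\,C\ell^{-2}(\|v_0\|+N)\big)$ is a reference at every $t_1$, with $k=2\le m-2$. Lemma 4, with $\nu=2$ and $\beta=0$, gives $\|v(t_1)\|\le C(\|v_0\|+N)$.

*Lower bound.* We always have $P_R(v_0)\ge\|v_0\|$. It is therefore enough to prove $P_R(v_0)\ge cN$ when $\|v_0\|\le c_1N$, for a constant $c_1>0$ of our choice. We check Lemma 2 with $\sigma=3/2<m-2$.

Condition (a) follows from (18) and (6) once $c_1\le\varepsilon^{1/2}$. Its constant $A$ does not depend on $\varepsilon$.

Take $\eta\in C_c^\infty(-X/2,X/2)$ equal to $1$ near $0$, and put

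$$g_j(x)=\delta^{-1/2}(x/\delta)^j\eta(x/\delta),\qquad \tilde g_j(x)=g_j(X-x).$$

For $j\le3$, these functions have $[\cdot]_\delta$ norm at most $C$. Condition (b) holds with

$$y=\delta^{1/2}\big(v_0(0)g_0+v_0(X)\tilde g_0\big).$$

For (c), take $\psi=\pm g_2\pm g_3\pm\tilde g_2\pm\tilde g_3$, which vanishes at both endpoints. Choose the signs so that the four boundary terms in (17), with $q=\psi''$, are nonnegative. Their sum is then at least $2N\delta^{-4}$. The remaining term satisfies $|(v_0,\psi'''')|\le Cc_1N\delta^{-4}$. So (c) holds for small $c_1$, and Lemma 2 gives $P_R(v_0)\ge cN$. ∎

**Proof of Corollary 4.** Let $w_T$ be the initial error constructed for Theorem 1. By (2) and (12), there is $c_0>0$ such that

$$\|w_T\|_{\mathcal H}\le1,\qquad \|S_Tw_T\|\le h^m,\qquad \|(S_Tw_T)'\|_\partial\ge2c_0h^{m-3/2}.$$

For each integer $j\ge1$, the set

$$U_j=\big\{\phi\in\mathcal H:\ \|(S_T\phi)'\|_\partial>c_0T^{3/(4m)}\|S_T\phi\|\ \text{ for some }T\ge j\big\}$$

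is open. We show that it is dense.

Fix $\phi\in\mathcal H$. The spectral theorem and dominated convergence give $\|S_T\phi\|=o(h^m)$ as $T\to\infty$. Since $\|S_T\phi\|_{\mathcal H}\le\|\phi\|_{\mathcal H}$, inequalities (6) and (7) then give $\|(S_T\phi)'\|_\partial=o(h^{m-3/2})$. Hence, for any fixed $a>0$, we have $\phi+aw_T\in U_j$ for all large $T$.

So $\bigcap_jU_j$ is residual. For each $v_{\rm in}$ in this set, Theorem 3 gives arbitrarily large $T$ with

$$P_R(v_0)\ge cR^{-3/(4m)}\|v_0'\|_\partial\ge cc_0\,(T/R)^{3/(4m)}\|v_0\|\qquad\text{for all }R\ge1.$$

This proves the corollary. ∎
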